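\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Esym}{\mathsf{E}_{\mathrm{sym}}}
\newcommand{\Epk}{\mathsf{E}_{\mathrm{pk}}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\In}{\mathtt{in}}
\newcommand{\Out}{\mathtt{out}}
\newcommand{\Ses}{\mathtt{sess}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\test}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\aenc}{\mathsf{aenc}}
\newcommand{\adec}{\mathsf{adec}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\pair}{\mathsf{pair}}
\newcommand{\viol}{\mathsf{viol}}
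\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Kn}{\mathsf{K}}
\newcommand{\Cl}{\mathsf{C}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\myparagraph}[1]{\medskip\noindent\emph{#1}~}

\title{Trace Inclusion without Action-Determinism:\\
A Cryptographic Dichotomy for Components That Share No Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy properties of security protocols, such as unlinkability, require every
trace of a real system to be reproducible by an ideal one. When the ideal system
is not action-deterministic, it may have exponentially many ways of running a
single trace, and an attack has to defeat them all.

We determine when this explosion can be avoided for systems whose parallel
components share no secret. Runs can always be ruled out one component at a time
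if, and only if, the equational theory does not let two parties without a common
secret transmit a bit privately. This holds for every theory with the
amalgamation property, hence for any combination of pairs, symmetric encryption,
hashing, signatures and exclusive or. For the first three primitives, we deduce
that inclusion of a finite process in such a system, with boundedly many actions
per component, has polynomial-size attacks and is in $\Pi_2^p$. For the same
three primitives, bounded-session unlinkability of two-party protocols with one
channel per session and no global secret is coNP-complete. With public-key
encryption it becomes coNEXP-hard. The bounds are for processes with else
branches and conditional assignments.
\end{abstract}

\section{Introduction}

Many privacy goals of security protocols are defined by comparison. A protocol is
unlinkable, for instance, if an attacker cannot tell a system in which users come
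back from one in which each user appears only once~\cite{ACRR10}. In the applied
$\pi$-calculus~\cite{AF01} the comparison is often trace equivalence, which tools
can decide for a bounded number of sessions~\cite{CKR24}.

Checking that the traces of $A$ are traces of $B$ involves two quantifiers: for
\emph{every trace} of $A$, there must be \emph{some run} of $B$ that reproduces
it. Baelde, Delaune and Hirschi~\cite{BDH15} cut down the first quantifier by
partial order reduction (POR). They dispose of the second by assuming
action-determinism, under which a trace has essentially one run, and they ask
whether this assumption can be dropped at a moderate cost. The question matters
because the ideal system of unlinkability is non-deterministic by design. It may
choose which sessions belong to the same user, and it has more than $n!$ choices
when each of two roles is played $n$ times. The reduction of traces has since
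been extended to non-deterministic processes~\cite{BDH18}, but the second
quantifier has a cost of its own. Equivalence is in coNP for a class of
deterministic processes~\cite{CCD13}, whereas it is coNEXP-complete in
general~\cite{CKR24}, where a single attack has to defeat exponentially many
runs.

The ideal system of unlinkability often has a feature that this bound ignores: it
consists of many small components with no secret in common. One would like to
treat the \emph{choices} of different components as independent, in the way POR
treats their actions. We show that whether this is legitimate is a question about
the cryptographic primitives.

\myparagraph{Contributions.}
We call an equational theory \emph{transparent} if it does not allow two parties
without a common secret to transmit a bit that an eavesdropper cannot read. Our
results concern inclusions $A\sqsubseteq B$ where $A$ is any finite process and
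the components of $B$ share no secret. They may share channels and be
non-deterministic.
\begin{itemize}
\item We prove a dichotomy over all equational theories
(Theorem~\ref{thm:dichotomy}). In a transparent theory, the first failure of a
run can always be blamed on one component. If components have boundedly many
actions, trying polynomially many runs then decides whether a given trace is
reproduced. In every other theory, a procedure that works by trying runs needs
exponentially many.
\item We show that the amalgamation property of universal algebra implies
transparency (Theorem~\ref{thm:amalgam}). This covers pairs, symmetric
encryption, hashing, signatures, exclusive or, Abelian groups, and their
disjoint unions.
\item For pairs, symmetric encryption and hashing, and at most $h$ actions per
component, we show that attacks have polynomial size for each fixed $h$, and that
inclusion is $\Pi_2^p$-complete for $h\geq5$ (Theorem~\ref{thm:pi2}). This is the
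complexity known for processes with no cryptography at all~\cite{CKR24}.
\item We consider bounded-session unlinkability of two-party protocols with one
channel per session, no global secret, and roles of any length. It is
coNP-complete for those three primitives (Theorem~\ref{thm:unlink}), and
coNEXP-hard once public-key encryption is added (Theorem~\ref{thm:pk}). The lower
bounds use conditional assignments in the roles.
\end{itemize}
For this problem, giving up action-determinism thus keeps the complexity in coNP
with symmetric keys, and provably does not with public keys. Our reduction
concerns the runs of a given trace. It does not reduce the number of traces, and
we have not implemented it.

\myparagraph{Outline.}
Section~\ref{sec:model} presents the calculus. We prove the dichotomy in
Section~\ref{sec:locality} and the amalgamation criterion in
Section~\ref{sec:amalgam}. Section~\ref{sec:small} bounds the size of attacks,
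and Section~\ref{sec:application} treats unlinkability. Related work is the
subject of Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists open
questions. Proofs that are only sketched in the text are completed in the
appendices.

\section{Model for security protocols}
\label{sec:model}

We use the calculus of~\cite{BDH15}, in which all communication goes through the
attacker, with three changes. The attacker has infinitely many constants,
replication is unfolded, and processes may contain conditional assignments.

\subsection{Syntax}

Terms are built from \emph{names}, which are secret, \emph{variables}, and
\emph{handles} $w$, which refer to past outputs. The signature has finitely many
function symbols and infinitely many \emph{public constants} $0,1,2,\dots$ A
\emph{message} contains no variable or handle, and a \emph{recipe} contains no
variable or name. A \emph{theory} $\E$ is given by equations that mention neither
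names nor public constants. We always assume $0\neq_\E1$.

\begin{example}
The theory $\Esym$ has the equations
\[
\pi_1(\pair(x,y))=x,\qquad \pi_2(\pair(x,y))=y,\qquad \dec(\enc(x,y),y)=x,
\]
and any fixed finite set of free symbols, which model hash functions and MACs.
The theory $\Epk$ adds $\adec(\aenc(x,\pk(y)),y)=x$. We write
$\tup{t_1,\dots,t_k}$ for $\pair(t_1,\dots\pair(t_k,0)\dots)$, and $t.j$ for
$\pi_1(\pi_2^{j-1}(t))$.
\end{example}

\begin{definition}
Processes are generated by the grammar
\[
\begin{array}{rl}
P,Q::=&\nil\ \mid\ (P\,|\,Q)\ \mid\ \In(c,x).P\ \mid\ \Out(c,u).P\ \mid\ \Ses(a,c).P\\
\mid&\test{u=v}{P}{Q}\ \mid\ \mathtt{let}\ x=(u=v\;?\;s:t)\ \mathtt{in}\ P
\end{array}
\]
where $a,c$ are channels and $u,v,s,t$ are terms without handles. All variables
must be bound. We call $\In$, $\Out$ and $\Ses$ \emph{action prefixes}, and write
$|P|$ for the size of $P$.
\end{definition}

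The prefix $\Ses(a,c)$ creates a channel $c$ and announces it on $a$. It is one
unfolding of the replication of~\cite{BDH15}, and a finite trace only uses
finitely many of those. The last construct binds $x$ to $s$ if $u=_\E v$, and to
$t$ otherwise. It adds no expressive power, but it lets a process of polynomial
size evaluate a circuit.

\begin{definition}
A \emph{system} is a process $C_1\,|\cdots|\,C_N$, given with this decomposition,
such that no name occurs in two \emph{components} $C_i$. Its \emph{width} is the
largest number of action prefixes in a component.
\end{definition}

Any process is a system with one component.

\begin{example}\label{ex:running}
Here is a challenge--response protocol with a long-term key $k$:
\[
\begin{array}{l}
I(k,r)=\Ses(a_I,c).\In(c,y).\Out(c,\enc(\tup{y,r},k))\\
R(k,r)=\Ses(a_R,c).\Out(c,r).\In(c,x).\test{\dec(x,k).1=r}{\Out(c,1)}{\Out(c,0)}
\end{array}
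\]
The components $C_i=I(k_i,r_i)\,|\,R(k_i,r'_i)$, with distinct names, form a
system of width $8$. It is not action-deterministic, since any component may
announce a session on $a_I$ or $a_R$.
\end{example}

\subsection{Semantics}

As in the annotated semantics of~\cite{BDH15}, processes carry labels. A
configuration consists of a set of labelled processes $[P]^\ell$ and a
\emph{frame} $\Phi$, which maps handles to messages. A system starts with
$[C_1]^1,\dots,[C_N]^N$ and the empty frame. Internal steps are taken as soon as
possible: $[P\,|\,Q]^\ell$ splits into $[P]^{\ell\cdot1}$ and $[Q]^{\ell\cdot2}$,
$\nil$ disappears, and conditionals and assignments are evaluated modulo $\E$.
One process at a time performs an \emph{action}:
\[
\begin{array}{lcll}
{}[\In(c,x).P]^\ell&\xrightarrow{\In(c,M)}&[P\{M\Phi/x\}]^\ell&M\text{ a recipe over the domain of }\Phi,\\
{}[\Out(c,u).P]^\ell&\xrightarrow{\Out(c,w)}&[P]^\ell&w\text{ fresh, and }w\mapsto u\text{ is added to }\Phi,\\
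{}[\Ses(a,c).P]^\ell&\xrightarrow{\Ses(a,c')}&[P\{c'/c\}]^\ell&c'\text{ fresh.}
\end{array}
\]
Fresh channels are taken to occur in none of the processes being compared. The
label under which an action prefix is executed depends only on its place in the
system. We call these labels the \emph{labels of the system}. Each belongs to one
component.

\subsection{Equivalences}

Two frames with the same domain are \emph{statically equivalent}, written
$\Phi\sim\Psi$, if $M\Phi=_\E M'\Phi\Leftrightarrow M\Psi=_\E M'\Psi$ for all
recipes $M,M'$ over that domain.

\begin{definition}
An \emph{observation} of $A$ is a pair $(\tr,\Phi)$ such that $A$ can perform the
sequence of actions $\tr$ and reach the frame $\Phi$. A process $B$
\emph{matches} it if $B$ has an observation $(\tr,\Psi)$ with $\Phi\sim\Psi$. We
write $A\sqsubseteq B$ if $B$ matches every observation of $A$. An observation of
$A$ that $B$ does not match is an \emph{attack}. Trace equivalence is inclusion
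in both directions.
\end{definition}

The \emph{size} of an observation is the size of its trace, with recipes
represented as DAGs. Two observations have the same \emph{skeleton} if their
traces differ only in their recipes.

\section{Locality}
\label{sec:locality}

We first say what it means to blame a failure on one component, and why this is
useful. We then characterise the theories in which it is possible.

\subsection{Runs and views}

Fix a system $B$ and an observation $o=(\tr,\Phi)$ of some process, with $m$
actions. Let $\Phi_t$ be the part of $\Phi$ produced by the first $t$ actions.

\begin{definition}
A \emph{run} is a word $\rho=\ell_1\dots\ell_t$ of labels of $B$, with $t\leq m$.
It is \emph{full} if $t=m$. It \emph{matches} if $B$ can perform the first $t$
actions of $\tr$, the $j$th one with the process labelled $\ell_j$, and the
resulting frame is statically equivalent to $\Phi_t$. Otherwise it \emph{fails}.
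A \emph{probe} is a non-empty run $\ell_1\dots\ell_t$ such that
$\ell_1\dots\ell_{t-1}$ matches.
\end{definition}

A run determines at most one execution. Matching runs are closed under prefixes,
and $B$ matches $o$ if, and only if, some full run matches. To \emph{replay} a
full run is to compute the length of its longest matching prefix. This takes one
execution and at most $m$ tests of static equivalence.

\begin{definition}
The \emph{view} of a non-empty run $\ell_1\dots\ell_t$ is the set of pairs
$(j,\ell_j)$ such that $\ell_j$ belongs to the same component as $\ell_t$. The
system $B$ is \emph{local} if, for every observation, two probes with the same
view either both match or both fail.
\end{definition}

In Example~\ref{ex:running}, suppose that the observation shows an $R$-session
accepting the answer of an $I$-session. A run that puts the $R$-session in a
component together with another $I$-session fails at that output. Locality says
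that a failure of this kind can never be repaired by rearranging the other
components.

This suggests the following procedure. It maintains a set of \emph{bad} views,
initially empty.
\begin{enumerate}
\item Choose a full run none of whose prefixes has a bad view. If there is none,
answer ``no''.
\item Replay it. If it matches, answer ``yes''. Otherwise, declare bad the view of
its shortest failing prefix, and return to step~1.
\end{enumerate}
Step~1 is a combinatorial search that involves no terms.

\begin{proposition}\label{prop:procedure}
If $B$ is local, with $N$ components and width at most $h$, the procedure decides
whether $B$ matches $o$ with at most $N(mh)^{h+1}+1$ replays.
\end{proposition}

\begin{proof}
Every bad view is the view of a failing probe. The non-empty prefixes of a
matching run are matching probes, so by locality none of them has a bad view.
Hence both answers are correct. Each unsuccessful replay adds a new view of a
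probe. Such a view has at most $h+1$ elements, since a component performs at most
$h$ actions in the matching part. Once the component is fixed, there are at most
$mh$ possible elements.
\end{proof}

\subsection{Dichotomy}

Components share no name, but the attacker forwards messages between them.
Locality can only fail if these messages tell a component something that they do
not tell the attacker.

\begin{definition}
A \emph{dialogue} between two parties $X$ and $Y$, with disjoint finite sets of
names $N_X$ and $N_Y$, is a sequence of terms $t_1,\dots,t_r$, each attributed to
one of them. The term $t_j$ is built from the names of its speaker and the
handles $w_1,\dots,w_{j-1}$. The frame $\Phi$ of the dialogue is defined by
$w_j\Phi=t_j\Phi$. Two dialogues \emph{agree on $X$} if they have the same set
$N_X$, the same sequence of speakers, and the same terms wherever $X$ speaks. For
their frames we write $\Phi\sim_X\Phi'$ if
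$u\Phi=_\E v\Phi\Leftrightarrow u\Phi'=_\E v\Phi'$ for all terms $u,v$ over $N_X$
and the handles.

The theory $\E$ is \emph{transparent} if $\Phi\sim\Phi'$ implies
$\Phi\sim_X\Phi'$ for any two dialogues that agree on $X$.
\end{definition}

A counterexample to transparency is a protocol for sending one bit in private.
The party $Y$ chooses one of two behaviours, $X$ learns which one, and an
eavesdropper does not.

\begin{example}
The theory $\Epk$ is not transparent: $X$ says $\pk(s)$, and $Y$ answers
$\aenc(\tup{0,r},w_1)$ or $\aenc(\tup{1,r},w_1)$. Neither is the Diffie--Hellman
theory of~\cite{AF01}: after a key exchange, $Y$ says either the shared key or a
fresh name.
\end{example}

\begin{theorem}\label{thm:dichotomy}
Every system is local if, and only if, $\E$ is transparent. Moreover:
\begin{enumerate}
\item If $\E$ is transparent, then $N(mh)^{h+1}+1$ replays decide whether a
system with $N$ components and width at most $h$ matches an observation with $m$
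actions.
\item If $\E$ is not transparent, there is a constant $h$ with the following
property. For every $n\geq1$, there are an observation with $O(n)$ actions and a
family of systems with $n+1$ components, width at most $h$ and the same labels,
on which any deterministic procedure that decides matching, and accesses the
system only by replays, needs $2^n$ replays in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof for transparent theories]
Let $\rho$ and $\rho'$ be probes with the same view, hence with the same length
$t$ and the same last label. Let $C$ be the component of that label, $N_X$ its
set of names, and $N_Y$ the set of all other names of the system. Execute the
first $t-1$ steps of both runs symbolically: substitute for each input variable
the recipe instead of the message, and use the frame only to resolve tests. Every
output is then a term over earlier handles and the names of the component that
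sends it. So the outputs of each run form a dialogue, in which $X$ is $C$. Let
$\Psi_j$ and $\Psi'_j$ be the two frames after $j$ steps.

We show by induction on $j<t$ that, after $j$ steps, the two dialogues agree on
$X$ and $C$ is in the same symbolic state in both runs. This is clear for $j=0$.
At step $j$, either $C$ acts in neither run, or it acts in both with the same
label, hence with the same action prefix. In both cases the dialogues still agree
on $X$. Since $\Psi_j\sim\Phi_j\sim\Psi'_j$, transparency gives
$\Psi_j\sim_X\Psi'_j$. The tests that $C$ now performs compare terms over $N_X$
and the handles, so they have the same results in both runs. This completes the
induction.

The last action is therefore enabled in both runs or in neither. If it is enabled
and is not an output, both runs match. If it is an enabled output, both runs send
the same symbolic term, and $\Psi_{t-1}\sim_X\Psi'_{t-1}$ gives
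$\Psi_t\sim\Psi'_t$. So both frames are equivalent to $\Phi_t$, or neither is.
The system is local, and item~1 follows from Proposition~\ref{prop:procedure}.
\end{proof}

\begin{proof}[Proof sketch for other theories]
Arrange the components in a line. Each one chooses a bit, and privately tells its
successor whether the bits chosen so far agree with a fixed word $z$. The last
component publishes the result. All $2^n$ executions look alike until that
output, and only one produces $1$. See Appendix~\ref{app:locality}.
\end{proof}

\section{Amalgamation}
\label{sec:amalgam}

Transparency quantifies over dialogues of any length. We now derive it from a
classical property of the models of $\E$, which is easy to check and behaves well
when primitives are combined. In this section a \emph{model} is a countably
infinite algebra that satisfies $\E$, and an \emph{embedding} is an injective
homomorphism.

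\begin{definition}
A theory has the \emph{amalgamation property} if, for any models $\fA,\fB$ and
any isomorphism $\alpha$ from a subalgebra of $\fA$ onto a subalgebra of $\fB$,
there are a model $\fM$ and embeddings $f:\fA\to\fM$ and $g:\fB\to\fM$ such that
$f(a)=g(\alpha(a))$ wherever $\alpha$ is defined.
\end{definition}

\begin{theorem}\label{thm:amalgam}
Every theory with the amalgamation property is transparent.
\end{theorem}

\begin{proof}
Let $\Phi\sim\Phi'$ be the frames of two dialogues that agree on $X$. Let
$t_1,\dots,t_r$ be the first dialogue, and $N_Y$ the names of $Y$ in it. In the
algebra of messages modulo $\E$, let $\fA$ be generated by $N_X$ and the messages
of $\Phi'$, and let $\fB$ be generated by $N_Y$ and the messages of $\Phi$. Both
are models, since they contain all public constants. Static equivalence says that
$w_j\Phi'\mapsto w_j\Phi$ extends to an isomorphism between the subalgebras
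generated by the two frames. We thus obtain embeddings $f:\fA\to\fM$ and
$g:\fB\to\fM$ with $f(w_j\Phi')=g(w_j\Phi)$ for all $j$.

The messages over $N_X\cup N_Y$ form a free algebra for $\E$. So there is a
homomorphism $\eta$ from this algebra to $\fM$ that agrees with $f$ on $N_X$ and
with $g$ on $N_Y$. We claim that
\[
\eta(w_j\Phi)=f(w_j\Phi')=g(w_j\Phi)\qquad\text{for all }j.
\]
Assume this for the indices below $j$. If $Y$ speaks at $j$, then
$\eta(t_j\Phi)=g(t_j\Phi)=g(w_j\Phi)$. If $X$ speaks, then
$\eta(t_j\Phi)=f(t_j\Phi')=f(w_j\Phi')$, because $t_j$ is also the $j$th term of
the second dialogue. This proves the claim.

It follows that $\eta(u\Phi)=f(u\Phi')$ for every term $u$ over $N_X$ and the
handles. As $f$ is injective, $u\Phi=_\E v\Phi$ implies $u\Phi'=_\E v\Phi'$. The
converse is obtained by exchanging the two dialogues.
\end{proof}

We model signatures by $\mathsf{check}(\mathsf{sign}(x,y),\mathsf{vk}(y))=x$ and
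$\mathsf{msg}(\mathsf{sign}(x,y))=x$.

\begin{proposition}\label{prop:primitives}
Let $\E$ be a finite union, over disjoint signatures, of theories of free
symbols, pairs, symmetric encryption, signatures, exclusive or, and Abelian
groups. Then $\E$ has the amalgamation property. In particular, $\Esym$ is
transparent.
\end{proposition}

\begin{proof}
We prove the \emph{strong} form of the property: if the intersection of two
models $\fA$ and $\fB$ is a common subalgebra, then some model has both as
subalgebras. The form above follows by renaming elements.

For free symbols, define the missing values on $\fA\cup\fB$ arbitrarily. For
exclusive or and Abelian groups, take the quotient of $\fA\times\fB$ by
$\{(a,-a):a\in\fA\cap\fB\}$.

For pairs, symmetric encryption and signatures, let $F$ be $\pair$, $\enc$ or
$\mathsf{sign}$. Add to $\fA\cup\fB$ a countably infinite set $Z$ of new
elements, and extend $\mathsf{vk}$ arbitrarily. On the arguments $(x,y)$ that lie
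neither in $\fA^2$ nor in $\fB^2$, define $F$ as an injection into $Z$. At each
such value $F(x,y)$, define the destructors as the equations prescribe. These
entries were undefined because $F(x,y)\in Z$, and no two prescriptions conflict
because $F(x,y)$ determines $x$ and $y$. Fill all other entries arbitrarily. The
equations hold for these $(x,y)$ by construction, and for the others because they
hold in $\fA$ and $\fB$.

Finally, the strong form passes to disjoint unions; this argument is
known~\cite{BGR14}. Take a model $\fM_i$ containing $\fA$ and $\fB$ for each of
the theories. By embedding $\fM_i$ diagonally in its square, we may assume that
$\fM_i\setminus(\fA\cup\fB)$ is infinite. Identify these countable sets by
bijections. The $\fM_i$ then have the same carrier, and together they form a
model of the union.
\end{proof}

\section{Small attacks}
\label{sec:small}

So far the observation was given. To decide inclusion one must also find it. By
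locality, an attack only has to make polynomially many probes fail, and the next
lemma shows that this never requires large recipes in $\Esym$.

\begin{lemma}\label{lem:shrink}
Let $\E=\Esym$, let $o$ be an observation of $A$, and let $\rho_1,\dots,\rho_L$
be failing probes of $B$ for $o$. Then $A$ has an observation with the same
skeleton, of size polynomial in $|A|+L|B|$, for which $\rho_1,\dots,\rho_L$ are
still failing probes.
\end{lemma}

\begin{proof}[Proof sketch]
We adapt the replacement argument of Rusinowitch and Turuani~\cite{RT03}. If the
inputs have more than $|A|+L|B|$ compound subterms, one of them is never built or
opened by $A$, and its counterparts are never built or opened in any of the $L$
probes. Replacing it by a fresh constant preserves all tests, static equivalence,
and the failure of static equivalence. See Appendix~\ref{app:small}.
\end{proof}

\begin{theorem}\label{thm:pi2}
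Let $\E=\Esym$ and fix $h$. Let $A$ be a process and $B$ a system of width at
most $h$. If $A\not\sqsubseteq B$, there is an attack of size polynomial in
$|A|+|B|$. Deciding $A\sqsubseteq B$ for such inputs is in $\Pi_2^p$, and is
$\Pi_2^p$-complete when $h\geq5$.
\end{theorem}

\begin{proof}
An attack has at most $|A|$ actions. On it, the procedure of
Proposition~\ref{prop:procedure} answers ``no'' after finding polynomially many
failing probes. Apply Lemma~\ref{lem:shrink} to them. On the new observation, the
same replays return the same results, so the procedure can take the same steps
and answer ``no''. Since $B$ is local, the new observation is an attack.

Replays take polynomial time (Appendix~\ref{app:patterns}). Thus
$A\not\sqsubseteq B$ holds if, and only if, there is a small execution of $A$ for
which all full runs of $B$ fail. This is a $\Sigma_2^p$ condition.

Hardness needs no cryptography, as in~\cite{CKR24}. Consider
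$\forall\vec x\,\exists\vec y\,\varphi$, with $\varphi$ in conjunctive normal
form. We may assume that each variable occurs at most three times, by using
existential copies linked to it in a cycle of implications. For a literal
$\lambda$, let $O_\lambda$ be the parallel composition of the outputs
$\Out(c_k,0)$ over the clauses $k$ that contain $\lambda$. The components of $B$
are
\[
\In(a_i,z).\test{z=1}{O_{x_i}}{O_{\neg x_i}}\qquad\text{and}\qquad
\Out(b_j,0).O_{y_j}\;|\;\Out(b_j,0).O_{\neg y_j}.
\]
They have no names and at most five action prefixes. The process $A$ performs, in
sequence, one input on each $a_i$, one output of $0$ on each $b_j$, and one
output of $0$ on each $c_k$. The inputs fix $\vec x$, the run of $B$ chooses
$\vec y$, and the last outputs are possible exactly when $\varphi$ holds.
\end{proof}

\section{Application}
\label{sec:application}

We turn to strong unlinkability~\cite{ACRR10}, stated with trace equivalence as
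in~\cite{HBD19}. For protocols over $\Esym$ without global secrets,
Theorem~\ref{thm:pi2} already applies to any number of roles, with or without
shared channels, if the roles have a bounded total number of action prefixes. For
two roles and one channel per session, as in~\cite{BDH15,HM21}, we obtain a
better bound and need no limit on their length.

A \emph{protocol} consists of two roles $I=\Ses(a_I,c).P_I$ and
$R=\Ses(a_R,c).P_R$, with $a_I\neq a_R$. The processes $P_I$ and $P_R$ use only
the channel $c$, and contain no parallel composition and no $\Ses$. Every name is
declared to be either an \emph{identity name} or a \emph{session name}, so there
is no global secret. Let $I_{i,j}$ and $R_{i,j}$ be copies of the roles in which
identity names depend only on $i$, and session names are distinct in all copies.
The real and the ideal process are
\[
M_n=\prod_{i\leq n}\prod_{j\leq n}\,(I_{i,j}\,|\,R_{i,j})
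\qquad\text{and}\qquad
S_n=\prod_{i\leq 2n^2}(I_{i,1}\,|\,R_{i,1}),
\]
where $\prod$ denotes parallel composition. The system $S_n$ has as many
components as $M_n$ has sessions. The protocol is strongly unlinkable when
$M_n\sqsubseteq S_n$ for all $n$, the converse inclusion between the replicated
processes being trivial. \emph{Bounded unlinkability} is the problem of deciding
$M_n\sqsubseteq S_n$, given the protocol and $n$ in unary.

\subsection{Symmetric-key protocols}

\begin{theorem}\label{thm:unlink}
\leavevmode
\begin{enumerate}
\item Let $\E$ be transparent, and consider an observation of $M_n$ with $p$
sessions of $I$ and $q$ sessions of $R$. Whether $S_n$ matches it can be decided
with at most $(p+1)(q+1)$ replays and polynomial additional time.
\item For $\Esym$, bounded unlinkability is coNP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Every action belongs to one session, identified by its channel. A
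\emph{group} is a single session, or a session of $I$ together with a session of
$R$. A \emph{pairing} is a partition of the sessions into groups. A pairing and
an injection of its groups into the components of $S_n$ define a full run, and
every executable full run is of this form. The result of a replay does not depend
on the injection, because permuting components only renames names.

Start with all $pq+p+q$ groups allowed, and look for a pairing made of allowed
groups. This asks for a matching in a bipartite graph that covers every session
whose singleton is not allowed, which is a polynomial-time problem. If there is
no such pairing, answer ``no''. Otherwise replay one, and answer ``yes'' if it
matches. If it first fails at action $t$, forbid the group $g$ containing the
session of that action, and repeat.

No matching pairing contains $g$. Otherwise, place $g$ in the first component in
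both pairings. Their prefixes of length $t$ would be probes with the same view
and different outcomes, against Theorem~\ref{thm:dichotomy}. So the answer is
correct, and each unsuccessful replay removes a group.

(2) On an attack, this procedure finds polynomially many failing probes. As in
Theorem~\ref{thm:pi2}, Lemma~\ref{lem:shrink} gives an observation of polynomial
size on which the procedure takes the same steps. One can guess it, with the
execution of $M_n$ that yields it, and check by (1) in polynomial time that it is
an attack.

For hardness, let $\varphi$ be a Boolean formula and let $P_R=\nil$. The process
$P_I$ inputs $x$ and evaluates $\varphi$, reading variable $j$ as true when
$x.j=1$. It outputs an identity name $k$ if $\varphi$ holds, and stops otherwise.
If $\varphi$ is satisfiable, two sessions of $I$ can output the same message in
$M_2$ but not in $S_2$. If it is not, there is never any output and
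$M_2\sqsubseteq S_2$.
\end{proof}

The protocol of Example~\ref{ex:running} falls under both items. So do the RFID
protocol of Feldhofer et al.\ and the BAC protocol of electronic passports
(see~\cite{HBD19}), when each session has its own channel and both roles hold the
keys of the identity.

Trace equivalence of action-deterministic processes is coNP-hard: compare the
role $I$ of the last proof with its variant that never outputs. Hence bounded
unlinkability over $\Esym$ has an exact polynomial-time translation into that
problem, although a generic one that goes through satisfiability.

\subsection{Public-key protocols}

Theorem~\ref{thm:dichotomy} only limits procedures based on replays. For
public-key encryption the obstacle affects all algorithms.

\begin{theorem}\label{thm:pk}
For $\Epk$, bounded unlinkability is coNEXP-hard, even when $S_n$ has width $8$.
In particular, it has no polynomial-time many-one reduction to a problem in coNP.
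\end{theorem}

We reduce from the complement of \textsc{Succinct 3Sat}, which is
NEXP-complete~\cite[Chapter~20]{Pap94}. An instance is a circuit that maps each
clause number $\beta\in\{0,1\}^d$, with $d\geq1$, to three literals over
variables indexed by $\{0,1\}^d$. As in~\cite{CKR24}, a term $x$ encodes an
assignment: a variable is true if following its index through $x$, with $\pi_1$
for $0$ and $\pi_2$ for $1$, yields the constant $1$. Every assignment is encoded
by a tree of pairs of constants. Let $\viol(x,\beta)$ be $1$ if the assignment
violates clause $\beta$, and $0$ otherwise. Polynomially many conditional
assignments compute it.

Write $[u=v]$ for $(u=v\;?\;1:0)$. The identity names are $k,k'$, the session
names are $r,s$, and $n=d+1$. The roles are
\[
\begin{array}{rcl}
I&=&\Ses(a_I,c).\In(c,y).\Out(c,\enc(\tup{y,r},k))\\[1mm]
R&=&\Ses(a_R,c).\Out(c,\pk(s)).\In(c,z).\test{z.1=0}{\mathit{Report}}{\mathit{Judge}}\\[1mm]
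\mathit{Report}&=&b:=[\dec(z.2,k).1=\pk(s)];\quad \gamma:=\enc(\tup{\tup{b,z.3,z.4},r},k');\\
&&\Out(c,\aenc(\tup{b,\gamma},z.3))\\[1mm]
\mathit{Judge}&=&\text{for }j=1,\dots,d:\quad v_j:=\adec(z.(j{+}2),s);\quad \beta_j:=[v_j.1=1];\\
&&\phantom{\text{for }j=1,\dots,d:}\quad g_j:=[\dec(v_j.2,k').1=\tup{1,\pk(s),j}];\\
&&\Out\bigl(c,(g_1\wedge\dots\wedge g_d)\vee\viol(z.2,\beta)\bigr)
\end{array}
\]
where the loop is unrolled and Boolean operations are also computed by
conditional assignments.

\begin{proof}[Proof sketch]
A reporter tests whether it has the same identity as one session of $I$, and
encrypts the result for a judge. In $M_n$, a single identity can run all sessions
honestly, and the judge then outputs $1$ whatever assignment it is given. In
$S_n$, the judge never has the identity of a reporter, so it can output $1$ only
by finding a violated clause. The pairing selects that clause, out of sight of
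the attacker. Thus $M_n\sqsubseteq S_n$ if, and only if, every assignment
violates some clause. Appendix~\ref{app:pk} shows that no other behaviour of the
attacker yields an attack. The last claim follows from
$\mathrm{NP}\neq\mathrm{NEXP}$.
\end{proof}

\section{Related Work}
\label{sec:related}

We first compare our results with work on deciding equivalences, then with work
on unlinkability. We end with the origins of our arguments in cryptography and
algebra.

\subsection{Deciding equivalences}

The calculus, the use of labels and the question of action-determinism come
from~\cite{BDH15}. The same authors later applied persistent and sleep sets to
non-deterministic processes~\cite{BDH18}. Their states gather all configurations
that can perform a trace, so they reduce the traces and keep the runs. Locality
holds for each observation separately, and can therefore be combined with any
complete selection of traces.

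Cheval, Kremer and Rakotonirina~\cite{CKR19} recover POR and exploit symmetries
by moving to equivalence by session. That relation is stronger than trace
equivalence and can give false attacks. Our results concern trace inclusion
itself. In~\cite{CKR24} they prove that bounded trace equivalence is
coNEXP-complete for constructor--destructor subterm convergent theories, and
$\Pi_2^p$-complete without cryptography. Their destructors may fail, while ours
are total as in~\cite{BDH15}, and we claim no upper bound for $\Epk$. We borrow
from them the encoding of an exponentially long assignment in one input. What is
new in Theorem~\ref{thm:pk} is that the two processes are the real and ideal
versions of one protocol, and that the components of the ideal one are of
constant width and share no secret. The proof of Lemma~\ref{lem:shrink} uses
standard ideas: replacement of irrelevant subterms~\cite{RT03},
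patterns~\cite{AR02} and saturation~\cite{AC06}. It gives polynomial bounds here
only because locality leaves polynomially many probes.

\subsection{Unlinkability}

Hirschi, Baelde and Delaune~\cite{HBD19} give two sufficient conditions for
unlinkability, which hold for unboundedly many sessions and a wide range of
primitives. Under their conditions, the pairing can be read from the honest
exchanges in the trace. Theorem~\ref{thm:unlink} is exact, allows arbitrary else
branches, and finds the pairing by search. Horne and Mauw~\cite{HM21} argue for
letting the attacker tell sessions apart, and work with bisimilarity, which we do
not treat. Bipartite matchings have been used to describe what an attacker knows
about a mix network~\cite{ESY07}. There the graph is part of the model, whereas
here its existence has to be proved and depends on the primitives.

\subsection{Key agreement and amalgamation}

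Locality is a symbolic relative of the rectangle property of communication
protocols~\cite{KN97}. That property is immediate when transcripts are equal. Our
transcripts are only statically equivalent, which is why a hypothesis on the
theory is needed.

The idea that symmetric primitives do not yield key agreement goes back to
Impagliazzo and Rudich~\cite{IR89}. In the symbolic model, the closest work is
that of Schmidt, Schaller and Basin~\cite{SSB10}. They study when two parties can
derive a common term that an eavesdropper cannot, and prove impossibility and
combination results that cover symmetric encryption and exclusive or.
Transparency is the corresponding notion for indistinguishability. Amalgamation
is classically related to interpolation~\cite{Bac75}, and its strong form is used
to combine interpolating theories~\cite{BGR14}. We know of no earlier use of it
for static equivalence, nor of an earlier link between private communication and
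the cost of non-determinism in verification.

\section{Conclusion}
\label{sec:conclusion}

For systems whose components share no secret, non-deterministic choices can be
examined one component at a time exactly when the primitives offer no private
communication. For bounded two-party unlinkability with session channels and no
global secret, this separates a coNP-complete problem over $\Esym$ from a
coNEXP-hard one over $\Epk$.

Several questions remain. Components that share a long-term secret are outside
our results, and a condition on protocols instead of theories might cover some of
them, as well as some public-key protocols. Our procedures take concrete
observations, and a tool would have to run them inside a constraint solver.
Finally, we do not know whether transparency is decidable for subterm convergent
theories.

\appendix

\section{Locality}
\label{app:locality}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy} for theories that are not transparent]
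Take dialogues $D^0,D^1$ that agree on $X$, with frames $\Phi^0\sim\Phi^1$, and a
test $u=v$ over $N_X$ and the handles that holds in $\Phi^1$ but not in $\Phi^0$.
Make $n$ copies of this pair of dialogues, with disjoint names and handles.

For $z\in\{0,1\}^n$, the system $B_z$ has components $C_i=T_{i,0}\,|\,T_{i,1}$
for $i\leq n$, and one more component $C_{n+1}$. To \emph{play} a party is to
output its messages and input those of the other party, in order. The sequential
process $T_{i,b}$ does the following.
\begin{enumerate}
\item It performs an input, which it ignores.
\item If $i>1$, it plays $X$ in copy $i-1$ and evaluates the test $u=v$. For
$i=1$ the test is deemed to hold.
\item It plays $Y$ in copy $i$. It follows $D^1$ if the test held and $b=z_i$,
and $D^0$ otherwise.
\end{enumerate}
The component $C_{n+1}$ plays $X$ in copy $n$, then outputs $1$ if the test holds
and $0$ otherwise. The system $B_\bot$ is the same, except that it always follows
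$D^0$. The components have disjoint names, and their width is bounded in terms of
the length of the dialogues.

The trace $\tr$ starts with the $n$ ignored inputs. It then goes through the
copies in order, each message being output by its speaker and forwarded at once
to the other party. It ends with the last output of $C_{n+1}$. Each position of
$\tr$ has its own channel, used by the corresponding action prefixes. The first
$n$ labels of an executable run thus select one process $T_{i,b_i}$ in each
$C_i$, and the other labels are forced. So the executable full runs are indexed
by the words $b\in\{0,1\}^n$, and which runs are executable does not depend on
$z$. Let $o$ be the observation produced by run $z$ of $B_z$. All its copies
follow $D^1$ and its last output is $1$, so it does not depend on $z$ either.

If $\Psi$ shares no name or handle with $\Phi^0$ and $\Phi^1$, then
$\Phi^0\cup\Psi\sim\Phi^1\cup\Psi$. Indeed, in any given test we may replace the
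names of $\Psi$ by fresh public constants, which turns its messages into recipes.
Changing one copy at a time, we see that every executable run that is not full
matches $o$. The full run $b$ ends with $1$ in $B_z$ exactly when $b=z$, and
never does in $B_\bot$.

In $B_z$, the runs $z$ and $b\neq z$ are therefore probes with the same view and
different outcomes, so $B_z$ is not local. Moreover, $B_z$ and $B_\bot$ give the
same result on every replay except that of run $z$. Since $B_z$ matches $o$ and
$B_\bot$ does not, a correct procedure must replay all $2^n$ executable full runs
on $B_\bot$.
\end{proof}

\section{Small attacks}
\label{app:small}

\subsection{Patterns}
\label{app:patterns}

In this subsection $\E$ is $\Esym$ or $\Epk$. Read from left to right, the
equations form a convergent rewrite system, and we identify messages with their
normal forms. An \emph{operation} applies a symbol $f$ to messages
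$t_1,\dots,t_k$, with $k\geq0$. Either $f(t_1,\dots,t_k)$ is in normal form, and
the operation \emph{builds} this term, or it is a redex, and the operation
\emph{opens} $t_1$ and returns one of its arguments.

For a set or frame $G$ of messages, let $\Kn(G)$ be its closure under all
operations, and $\Cl(G)$ its closure under those that build. A message
$f(t_1,\dots,t_k)$ is \emph{composed} in a set $K$ if all $t_i$ are in $K$. In
particular, constants are composed. The other elements of a subalgebra $K$ are
its \emph{atoms}. The \emph{nodes} of $t\in K$ are $t$ itself and, if $t$ is
composed, the nodes of its arguments. Every subterm of $t$ is a node or a subterm
of an atom. Choose a distinct name $\hat a$ for each atom $a$. The \emph{pattern}
$\hat t$ of a composed message $t=f(t_1,\dots,t_k)$ is
$f(\hat t_1,\dots,\hat t_k)$.

\begin{lemma}\label{lem:patterns}
\leavevmode
\begin{enumerate}
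\item For every subalgebra $K$, the map $t\mapsto\hat t$ is an isomorphism from
$K$ onto the algebra of all messages over the names $\hat a$.
\item An isomorphism $\alpha$ between subalgebras maps atoms to atoms, and a
composed message $f(t_1,\dots,t_k)$ to the composed message
$f(\alpha(t_1),\dots,\alpha(t_k))$. Every bijection between the atoms of two
subalgebras extends to a unique isomorphism.
\item The atoms of $\Kn(G)$ are subterms of $G$. Every $t\in\Kn(G)$ can be
computed from $G$ with all intermediate results among the subterms of $G$ and
$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The substitution $\theta:\hat a\mapsto a$ satisfies $\hat t\theta=t$. So
patterns are in normal form, and distinct messages have distinct patterns. Let
$t_1,\dots,t_k\in K$ be such that $f(t_1,\dots,t_k)$ is a redex. Inspecting the
rules shows that $t_1$ is composed in $K$, and so is $\pk(t_2)$ in the case of
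$\adec$. Hence $f(\hat t_1,\dots,\hat t_k)$ is a redex too. By induction, every
normal form over the $\hat a$ is therefore a pattern. So $\theta$, which is a
homomorphism, is the inverse of $t\mapsto\hat t$.

(2) Being a redex is expressed by an equation. For $\dec(x,y)$ it is
$\enc(\dec(x,y),y)=x$, for $\pi_i(x)$ it is $\pair(\pi_1(x),\pi_2(x))=x$, and for
$\adec(x,y)$ it is $\aenc(\adec(x,y),\pk(y))=x$. Thus $\alpha$ and $\alpha^{-1}$
preserve the operations that build, which gives the first claim. The second
follows from (1).

(3) Let $S$ be the set of subterms of $G$ that can be computed from $G$ using
only subterms of $G$. A subterm of $G$ that lies in $\Cl(S)$ is in $S$. Suppose
that an operation with arguments in $\Cl(S)$ opens $t_1$. If $t_1$ is composed in
$\Cl(S)$, the result is in $\Cl(S)$. Otherwise $t_1\in S$. The key, if there is
one, is then a subterm of $t_1$ and so lies in $S$, and the result is in $S$.
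Hence $\Kn(G)=\Cl(S)$, and both claims follow.
\end{proof}

By definition, $\Phi\sim\Psi$ holds exactly when some isomorphism
$\Kn(\Phi)\to\Kn(\Psi)$ maps each $w\Phi$ to $w\Psi$. By the lemma, this means
that the two frames have the same patterns up to a bijection of atoms. The set
$S$, the atoms and the patterns can be computed in polynomial time on DAGs, and
each operation adds at most one node to a DAG. So replays take polynomial time.

\subsection{Replacement}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $o$ have $m$ actions. Execution $0$ is the execution of $A$ that yields $o$.
For $1\leq j\leq L$, execution $j$ is the longest executable part of $\rho_j$.
Let $m_j$ be the length of $\rho_j$, and let $m_0=m+1$. We write $\Phi^j_p$ for
the frame of execution $j$ after $p$ actions, and $x^j_p$ for the message that it
receives at an input position $p$.

A probe fails because its last action is not enabled, or because that action is
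an output that breaks static equivalence. So all inputs of execution $j$ occur at
positions $p<m_j$. Let $\alpha_j:\Kn(\Phi^0_{m_j-1})\to\Kn(\Phi^j_{m_j-1})$ be
the isomorphism given by static equivalence. It restricts to the isomorphisms for
shorter frames, and maps $x^0_p$ to $x^j_p$.

A process evaluates its terms one operation at a time, binding variables to
messages. Let $V_j$ be the set of messages that it builds or opens in execution
$j$. Each occurrence of a symbol is evaluated at most once, so
$\sum_j|V_j|\leq|A|+L|B|$. Call a term \emph{compound} if it is neither a name
nor a constant. Let $U$ be the set of compound subterms of the inputs of
execution $0$. We show that $U$ can be made smaller as long as $|U|>|A|+L|B|$.

\myparagraph{Step 1: choosing a term.}
We use the following fact.
\begin{itemize}
\item[(F)] Let $v\notin V_j$ be a compound subterm of an input or output of
execution $j$. Then $v$ first occurs in an input $x^j_p$, and it is a composed
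node of $x^j_p$ in $\Kn(\Phi^j_p)$.
\end{itemize}
Indeed, a subterm of an output is a name, a member of $V_j$, or a subterm of an
earlier input. So $v$ first occurs in an input $x^j_p$, and is not a subterm of
$\Phi^j_p$. By Lemma~\ref{lem:patterns}(3), it is not a subterm of an atom.

For $v\in U\setminus V_0$, let $p(v)$ be the position given by (F) in execution
$0$. Then $\alpha_j(v)$ is defined whenever $p(v)<m_j$. As each $\alpha_j$ is
injective and $|U|>\sum_j|V_j|$, there is $u\in U\setminus V_0$ such that
$\alpha_j(u)\notin V_j$ for all $j$ with $p(u)<m_j$. Put $\tau=p(u)$,
$J=\{j:\tau<m_j\}$, and $u_j=\alpha_j(u)$ for $j\in J$. Note that $0\in J$ and
$u_0=u$.

Each $u_j$ is compound and composed in $\Kn(\Phi^j_\tau)$. It occurs in no input
or output of execution $j$ before $\tau$. Otherwise, by (F), it would be a node
of some $x^j_p$ with $p<\tau$, and by Lemma~\ref{lem:patterns}(2) the term $u$
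would be a node of $x^0_p$.

Take a public constant $\kappa$ that occurs nowhere in the processes or the
trace, and call a message \emph{clean} if it does not contain $\kappa$. For
$j\in J$, let $\delta_j$ replace every occurrence of $u_j$ by $\kappa$. Let
$\sigma_j$ replace $\kappa$ by $u_j$ and normalise. On a clean message,
substituting $u_j$ for $\kappa$ undoes $\delta_j$. So $\delta_j$ is injective on
clean messages and preserves their normality. It leaves $\Phi^j_\tau$ and the
inputs before $\tau$ unchanged.

\myparagraph{Step 2: the processes.}
An operation on clean messages that neither builds nor opens $u_j$ commutes with
$\delta_j$. If it builds $t\neq u_j$, then $\delta_j$ acts on the arguments of
$t$. If it opens $t_1\neq u_j$, then $\delta_j$ acts on the arguments of $t_1$,
and the same rule applies. Since $u_j\notin V_j$, feeding the inputs
$x^j_p\delta_j$ to execution $j$ replaces every computed message by its image
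under $\delta_j$. By injectivity, all tests have the same results, so the same
actions are enabled.

\myparagraph{Step 3: the attacker's knowledge.}
Let $j\in J$, and let $\Psi=\Phi^j_p$ for some $p\geq\tau$. Write $K=\Kn(\Psi)$
and $K^\circ=\Kn(\Psi\delta_j)$. We have $K^\circ\sigma_j\subseteq K$, because
$u_j\in K$. We claim:
\begin{itemize}
\item[(a)] $t\delta_j\in K^\circ$ for every clean $t\in K$;
\item[(b)] $a\mapsto a\delta_j$ is a bijection from the atoms of $K$ to the atoms
of $K^\circ$.
\end{itemize}
For (a), take a recipe for $t$ without $\kappa$; one exists, since $\kappa$ can
be replaced in any recipe by another constant. We argue by induction on this
recipe. By Step~2, only operations that build or open $u_j$ need attention. If an
operation builds $u_j$, the image of its result is $\kappa\in K^\circ$. If it
opens $u_j$, the result is an argument of $u_j$. That argument is fixed by
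$\delta_j$ and lies in $\Kn(\Phi^j_\tau)\subseteq K^\circ$.

For (b), an atom $a$ of $K$ is clean and differs from $u_j$. If $a\delta_j$ were
composed in $K^\circ$, applying $\sigma_j$ to its arguments would show that $a$
is composed in $K$. Conversely, an atom of $K^\circ$ is a subterm of
$\Psi\delta_j$, so it equals $t\delta_j$ for a subterm $t$ of $\Psi$, and
$t=t\delta_j\sigma_j\in K$. If $t$ were composed in $K$, then by (a) $t\delta_j$
would be composed in $K^\circ$.

\myparagraph{Step 4: static equivalence.}
Let $\Phi=\Phi^0_p$ and $\Psi=\Phi^j_p$, with $j\in J$ and $p\geq\tau$. We show
that $\Phi\sim\Psi$ if, and only if, $\Phi\delta_0\sim\Psi\delta_j$.

By (b) and Lemma~\ref{lem:patterns}(2), the isomorphisms
$\alpha:\Kn(\Phi)\to\Kn(\Psi)$ correspond bijectively to the isomorphisms
$\alpha^\circ:\Kn(\Phi\delta_0)\to\Kn(\Psi\delta_j)$, through the condition
$\alpha^\circ(a\delta_0)=\alpha(a)\delta_j$ on atoms. For such a pair, and for
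clean $t\in\Kn(\Phi)$, the message $\alpha(t)$ is clean. Induction on the pattern
of $t$ gives
\begin{align}
\alpha^\circ(t)\sigma_j&=\alpha(t)&&\text{if $u$ does not occur in $t$},\label{eq:one}\\
\alpha^\circ(t\delta_0)&=\alpha(t)\delta_j&&\text{if }\alpha(u)=u_j.\label{eq:two}
\end{align}
For \eqref{eq:two}, we use that a node equals $u$ exactly when its image equals
$u_j$.

If $\alpha$ witnesses $\Phi\sim\Psi$, it agrees with $\alpha_j$ on
$\Kn(\Phi^0_\tau)$. So $\alpha(u)=u_j$, and by \eqref{eq:two} $\alpha^\circ$
witnesses $\Phi\delta_0\sim\Psi\delta_j$. Conversely, suppose that $\alpha^\circ$
witnesses $\Phi\delta_0\sim\Psi\delta_j$. The frames at $\tau$ are unchanged, so
$\alpha^\circ$ agrees with $\alpha_j$ on $\Kn(\Phi^0_\tau)$, which contains every
argument $v$ of $u$. By \eqref{eq:one},
$\alpha(v)=\alpha_j(v)\sigma_j=\alpha_j(v)$, and therefore $\alpha(u)=u_j$. Now
\eqref{eq:two} gives $\alpha(w\Phi)\delta_j=w\Psi\delta_j$ for every handle $w$.
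By injectivity, $\alpha$ witnesses $\Phi\sim\Psi$.

\myparagraph{Step 5: the new trace.}
Keep the recipes before $\tau$. At each input position $p\geq\tau$, choose a
recipe that computes $x^0_p\delta_0$ from $\Phi^0_p\delta_0$, as (a) allows. For
$j\in J$, induction on $p$ shows that execution $j$ is replaced by its image
under $\delta_j$. Indeed, at an input position $p$ with $\tau\leq p<m_j$, the
recipe yields $\alpha^\circ(x^0_p\delta_0)=x^j_p\delta_j$ by Step~4, and Step~2
applies. By Steps~2 and~4, $A$ performs the new trace, and for $j\geq1$ the run
$\rho_j$ is still a failing probe. For $j\notin J$, all inputs of execution $j$
precede $\tau$, and its failure is unaffected. Every compound subterm of the new
inputs of $A$ is $t\delta_0$ for some $t\in U\setminus\{u\}$, so $U$ has become
smaller.

We repeat until $|U|\leq|A|+L|B|$. The messages of execution $0$ then have
$O(|A|+L|B|)$ distinct subterms. By Lemma~\ref{lem:patterns}(3), each input has a
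recipe whose DAG is of that size. Using these recipes changes no input of any
execution, since inputs only occur while the frames are statically equivalent.
\end{proof}

\section{Public-key protocols}
\label{app:pk}

\begin{proof}[Proof of Theorem~\ref{thm:pk}]
The protocol can be built in polynomial time, and its roles have three and five
action prefixes. We call the sessions of $I$ \emph{provers}, and those of $R$
\emph{reporters} or \emph{judges} according to the branch that they take. The
\emph{key} of a reporter is $z.3$, its \emph{index} is $z.4$, and its \emph{bit}
is $b$. Both branches consist of one output. So a trace of $M_n$ can be executed
under any assignment of identities to its sessions. We first describe such an
execution, which covers both $M_n$ and $S_n$.

\myparagraph{The attacker's knowledge.}
Along the execution we collect a set $G$ of messages, and give each a name for
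use in patterns. When a session $e$ of $R$ outputs $\pk(s_e)$, we add this
message, with name $q_e$. When a prover $e$ outputs its ciphertext, we add it,
with name $o_e$. A reporter $e$ is \emph{open} if its key is $\pk(t)$ for some
$t\in\Cl(G)$, and \emph{sealed} otherwise. At its last output we add $\gamma_e$
if it is open, and the whole output if it is sealed, with name $o_e$. These
messages are pairwise distinct, since each has a session name of its own at a
fixed place.

We show by induction that $\Cl(G)$ is a subalgebra that contains the frame, and
hence the inputs, and that its atoms are the elements of $G$. It contains every
new output, because the key of an open reporter is a projection of its input. The
set $G$ contains no name and no pair, so $\Cl(G)$ contains no name. Hence the
messages $\pk(s_e)$ and the symmetric ciphertexts in $G$ can be neither built nor
opened from $\Cl(G)$. Consider the output of a sealed reporter $e$. It cannot be
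built, since $\gamma_e$ is not in $G$ and its key $k'$ is not in $\Cl(G)$. If the
reporter's key has head $\pk$, it was an atom when the reporter used it, so it is
some $\pk(s_{e'})$. As $s_{e'}\notin\Cl(G)$, the output cannot be opened either.
This completes the induction.

We take patterns in $\Cl(G)$; they do not change when $G$ grows. By
Lemma~\ref{lem:patterns}(1), the frame $\Phi$ is statically equivalent to its
pattern $\hat\Phi$, and the pattern of an input with recipe $M$ is the normal
form of $M\hat\Phi$. The pattern of $z$ determines the branch taken, whether a
reporter is open, and the assignment encoded by $z.2$. An output adds one of the
following to $\hat\Phi$: a name $q_e$ or $o_e$; the term
$\aenc(\tup{b,o_e},\widehat{z.3})$, for an open reporter; or the constant output
by a judge.

\myparagraph{The tests.}
The only messages of $\Cl(G)$ encrypted under a name $k$ are outputs of provers.
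So a reporter $e$ has bit $1$ if, and only if,
\begin{itemize}
\item[($*$)] $z.2$ has pattern $o_i$, for a prover $i$ whose input had pattern
$q_e$ and which has the same identity as $e$.
\end{itemize}
For a judge $e$ and $j\leq d$, there are three cases, determined by patterns.
\begin{enumerate}
\item The pattern of $z.(j{+}2)$ is $\aenc(\hat t,q_e)$. Then $v_j=t\in\Cl(G)$,
and $\hat t$ determines $\beta_j$. We have $g_j=0$. Indeed, the only messages of
$\Cl(G)$ encrypted under a name $k'$ are the $\gamma$ of open reporters, and
their keys differ from $\pk(s_e)$.
\item The pattern is $o_{e'}$, for a sealed reporter $e'$ whose key has pattern
$q_e$. Then $\beta_j$ is the bit of $e'$. We have $g_j=1$ exactly when that bit
is $1$, the index of $e'$ is $j$, and $e'$ has the same identity as $e$.
\item Otherwise the decryption does not reduce, and $\beta_j=g_j=0$.
\end{enumerate}
In $S_n$, two sessions of $R$ never have the same identity, so every $g_j$ is
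$0$.

\myparagraph{Satisfiable instances.}
In $M_n$, let one identity run $d$ provers, $d$ reporters and a judge. Prover $j$
receives the public key of reporter $j$. Reporter $j$ receives the answer of
prover $j$, the public key of the judge, and the index $j$. The judge receives a
tree $x$ of constants that encodes a satisfying assignment, and the $d$ reports.
All $g_j$ are $1$, so it outputs $1$. With the same recipes and any pairing, the
judge of $S_n$ outputs $\viol(x,\beta)$ for some $\beta$, which is $0$. Hence
$M_n\not\sqsubseteq S_n$.

\myparagraph{Unsatisfiable instances.}
Take any execution of $M_n$. Link each reporter with bit $1$ to the prover given
by ($*$). These links are disjoint, because the input of either session
determines the other. Call a judge \emph{certified} if all its $g_j$ are $1$. A
certified judge uses $d$ distinct sealed reporters $e_1,\dots,e_d$, all with bit
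$1$. Their key is the judge's own, so no other judge reads their bits. Choose a
clause $\beta^*$ violated by the assignment given to this judge, and delete the
link of $e_j$ whenever $\beta^*_j=0$. Do this for every certified judge. The
remaining links, with all other sessions as singletons, form a pairing.

Execute the same trace in $S_n$ with this pairing. We show by induction that the
two executions have the same $\hat\Phi$. If this holds so far, all inputs have
the same patterns, so sessions take the same branches and the same reporters are
open. By ($*$), a reporter has bit $1$ in $S_n$ exactly when it still has a link.
Thus the bits differ only for reporters whose link was deleted. These are sealed,
so their outputs have pattern $o_e$ in both executions. A judge that is not
certified in $M_n$ reads none of the changed bits. It has the same $\beta$ and
the same assignment in both executions, and outputs $\viol(z.2,\beta)$ in both. A
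certified judge outputs $1$ in $M_n$. In $S_n$ it obtains $\beta=\beta^*$, and
outputs $1$ as well.

Both frames are statically equivalent to $\hat\Phi$, so $S_n$ matches the
observation. Hence $M_n\sqsubseteq S_n$ if, and only if, the instance is
unsatisfiable. Finally, a reduction to a problem in coNP would give
$\mathrm{NEXP}=\mathrm{NP}$, against the non-deterministic time hierarchy
theorem.
\end{proof}

\end{document}
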